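\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\BN}{\mathbf N}
\newcommand{\cX}{\mathcal X}
\newcommand{\e}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{\bf Uniqueness Versus Comparison for Continuous Viscosity Solutions of Hamilton--Jacobi Equations and Quasi-Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Uniqueness of continuous viscosity solutions is normally derived from a comparison theorem. We show that the converse is false for Hamilton--Jacobi equations. In every dimension $n\ge2$, we construct a continuous, time-dependent, non-convex Hamiltonian for which each continuous terminal datum has exactly one continuous viscosity solution. The solution depends on the datum in a Lipschitz way, but the dependence is not order preserving. The Hamiltonian is Lipschitz in the gradient, and in the state it admits any prescribed concave modulus that violates Osgood's condition. This range of moduli is sharp. For the quasi-variational inequalities (QVIs) of impulse control we prove a positive result, for bounded uniformly continuous solutions and Hamiltonians Lipschitz in the gradient. If the underlying equation is solvable for all terminal data, then uniqueness for all state-dependent impulse costs is equivalent to order preservation. If the QVIs are solvable as well, it is equivalent to comparison, under both the classical definition of super-solution and that of Zhou, Feng and Yong.

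\medskip

\noindent{\bf Keywords:} Hamilton--Jacobi equation, quasi-variational inequality, viscosity solution, uniqueness, comparison theorem, optimal impulse control.

\medskip

\noindent{\bf AMS Mathematics Subject Classification.} 49L25, 35F21, 49N25.

\section{Introduction}

Dynamic programming for a control problem or a differential game on a finite horizon produces a Hamilton--Jacobi (HJ, for short) equation
\begin{equation}\label{HJ}
\left\{\begin{aligned}
&V_t+H(t,x,V_x)=0,&&(t,x)\in(0,T)\times\R^n,\\
&V(T,x)=h(x),&&x\in\R^n.
\end{aligned}\right.
\end{equation}
When impulses from a closed convex cone $K\subseteq\R^n$ are allowed, one obtains a quasi-variational inequality (QVI, for short; see \cite{BL,Ba,TY})
\begin{equation}\label{QVI}
\left\{\begin{aligned}
&\min\big\{V_t+H(t,x,V_x),\ \BN[V]-V\big\}=0,&&(t,x)\in(0,T)\times\R^n,\\
&V(T,x)=h(x),&&x\in\R^n,
\end{aligned}\right.
\end{equation}
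where
$$\BN[V](t,x)=\inf_{\xi\in K}\big\{V(t,x+\xi)+\ell(t,x,\xi)\big\}.$$
Let us fix the terminology. As in \cite{CL,ZFY}, {\it all solutions, sub-solutions and super-solutions in this paper are continuous}, up to the end points of the time interval. The word ``viscosity'' will usually be omitted.

\begin{definition}\label{def}
(i) A function $V$ is a {\it sub-solution} (resp.\ {\it super-solution}) of the HJ equation in an open set if, for every $C^1$ function $\varphi$, one has $\varphi_t+H(t,x,\varphi_x)\ge0$ (resp.\ $\le0$) at each local maximum (resp.\ minimum) point of $V-\varphi$ in that set.

(ii) A {\it sub-solution} of the QVI is a sub-solution of the HJ equation satisfying $V\le\BN[V]$.

(iii) A {\it super-solution} of the QVI is a function which is a super-solution of the HJ equation in $\{V<\BN[V]\}$. It is a {\it modified super-solution} if in addition $V\le\BN[V]$ everywhere.

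(iv) A {\it solution} is both a sub-solution and a super-solution.
\end{definition}

By \cite[Lemma 2.1]{ZFY}, (ii) agrees with the usual definition. The first notion in (iii) is the classical one of Barles \cite{Ba}. The second was introduced by Zhou, Feng and Yong \cite{ZFY}. They observed that the standard uniqueness proof for \eqref{QVI} compares two solutions, rather than a sub-solution and a super-solution, and they strengthened the definition in order to obtain a comparison theorem. This raises a question about the notion of viscosity solution itself:

\medskip

{\it Can a problem have exactly one solution for all data and still fail to satisfy comparison?}

\medskip

If discontinuous solutions are admitted and barriers exist, Perron's method \cite{Is} puts each sub-solution below a solution and each super-solution above one, so uniqueness gives comparison. This argument is not available for continuous solutions, because the continuity of Perron's solution is itself deduced from comparison. It has been known since \cite{CL} that comparison can fail for a merely continuous $H$, but in that example uniqueness fails too. Uniqueness without comparison was noticed for a dynamic programming functional equation in \cite[Example 4.3]{TRR}. We know of no earlier well-posed HJ equation whose solutions are not ordered by their data.

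The main result, Theorem \ref{main}, provides such an equation for $n\ge2$, with $H$ time-dependent and non-convex. Problem \eqref{HJ} is solvable for every continuous $h$ prescribed at time $T$, and uniqueness holds on every subinterval of $[0,T]$. Nevertheless, at a certain point $x_*$,
$$V(0,x_*)=\tfrac54h(x_*)-\tfrac14h(-x_*)$$
for every $1$-Lipschitz $h$. Thus the unique viscosity solution need not be the limit of vanishing viscosity or of a monotone scheme.

Theorem \ref{equiv} shows that the answer changes for QVIs once the impulse cost is counted among the data. In the class of bounded uniformly continuous functions, and under solvability assumptions, uniqueness for all costs forces comparison, whichever definition of super-solution is used.

\section{Preliminaries}

We will use the following hypotheses.

\medskip

{\bf(H1)} The map $H:[0,T]\times\R^n\times\R^n\to\R$ is continuous, and for some $0<L_0\le L$,
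$$|H(t,x,0)|\le L_0,\qquad|H(t,x,p)-H(t,x,p')|\le L|p-p'|.$$

{\bf(H2)} The map $\ell:[0,T]\times\R^n\times K\to\R$ is uniformly continuous on sets where $\xi$ is bounded, and tends to $\infty$ as $|\xi|\to\infty$, uniformly in $(t,x)$. Moreover, $\ell_0:=\inf\ell>0$ and
$$\ell(t,x,\xi+\xi')\le\ell(t,x,\xi)+\ell(t,x+\xi,\xi').$$

A function satisfying (H2) is called a {\it cost}. If $V$ is bounded and continuous, then $\BN[V]$ is continuous and the infimum defining it is attained. A {\it modulus} is a continuous concave nondecreasing function $\omega$ on $[0,\infty)$ which vanishes at $0$ and only there. We write $\|\cdot\|$ for the supremum norm, $B_R=\{|x|<R\}$ and $\langle x\rangle=\sqrt{1+|x|^2}$.

An equation $E(X,Du)=0$, with sub-solutions satisfying $E\le0$, is called {\it regular} in an open set $\Omega$ if
$$|E(X,P)-E(X',P')|\le C\big(|X-X'|(1+|P|)+|P-P'|\big)$$
for $X,X'$ in any compact subset of $\Omega$. The next lemma is the usual domain of dependence property.

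\begin{lemma}\label{path}
Let $E$ be regular in $\Omega$, and let $E_P$, wherever it exists, belong to a compact convex set $\mathcal V$ with $0\notin\mathcal V$. Let $u_1$ be a sub-solution and $u_2$ a super-solution. Then from each point of $\Omega$ there starts a path with $-\dot X\in\mathcal V$, continued until it leaves every compact subset of $\Omega$, along which $u_1-u_2$ is never below its initial value.
\end{lemma}

\begin{proof}
The standard doubling of variables shows that $w=u_1-u_2$ satisfies $\min_{v\in\mathcal V}v\cdot Dw\le0$ in the viscosity sense. By the weak monotonicity theorem \cite[Chapter 4, Theorem 6.1]{CLSW}, applied to $-w$ and $-\mathcal V$, this inequality gives the required paths.
\end{proof}

We also use the following standard facts \cite{CL,BC}.
\begin{itemize}
\item A regular Cauchy problem satisfying (H1) has a unique solution for each continuous datum. It is locally Lipschitz if the datum is, and the Hopf--Lax formula represents it whenever that formula applies.
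\item Solutions of a transport equation are constant along trajectories wherever the field is locally Lipschitz. Conversely, for a continuous field, a continuous function which is constant along some trajectory through each point is a solution.
\item The notion of solution is invariant under $C^1$ changes of variables. Solutions on adjacent time intervals with matching values can be concatenated. The inequalities in Definition \ref{def} extend to $t=0$.
\end{itemize}

\begin{lemma}\label{bounds}
Let {\rm(H1)--(H2)} hold. Any solution of \eqref{HJ} satisfies
\begin{equation}\label{loc}
\min_{|x'-x|\le LT}h(x')-L_0T\le V(t,x)\le\max_{|x'-x|\le LT}h(x')+L_0T.
\end{equation}
Any bounded solution of \eqref{QVI} satisfies $\inf h-L_0T\le V\le\sup h+L_0T$. Consequently, if $\osc h+2L_0T<\ell_0$, then \eqref{HJ} and \eqref{QVI} have the same bounded solutions.
\end{lemma}

\begin{proof}
A sub-solution satisfies $V_t+L|V_x|+L_0\ge0$. Comparing it with $L_0(T-t)$ by Lemma \ref{path} gives both upper bounds. The lower bound in \eqref{loc} is symmetric.

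For a bounded solution of \eqref{QVI}, consider a minimum point of
$$V+\e\langle x\rangle+(L_0+\e L+\e)(T-t).$$
For small $\e$, we have $V<\inf_xV(t,x)+\ell_0\le\BN[V]$ at this point. If $t<T$, the super-solution inequality gives $\e\le0$. So $t=T$, and the lower bound follows as $\e\to0$. Finally, $\osc V<\ell_0$ implies $V<\BN[V]$ everywhere.
\end{proof}

\section{A Well-Posed Equation without Comparison}

\begin{theorem}\label{main}
Let $n\ge2$, $T>0$, and let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$. There exists $H$ satisfying {\rm(H1)} and
\begin{equation}\label{mod}
|H(t,x,p)-H(t,x',p)|\le C\omega(|x-x'|)(1+|p|)
\end{equation}
with the following properties.

{\rm(i)} For every $h\in C(\R^n)$, problem \eqref{HJ} has a solution $V^h$.

{\rm(ii)} For any $0\le t_1<t_2\le T$, two solutions on $[t_1,t_2]\times\R^n$ which agree at $t=t_2$ are identical. In particular, $V^h$ is unique.

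{\rm(iii)} $\|V^h-V^{h'}\|\le2\|h-h'\|$.

{\rm(iv)} Let $x_*=(\frac12,0,\dots,0)$. For every $1$-Lipschitz $h$,
$$V^h(0,x_*)=\tfrac54h(x_*)-\tfrac14h(-x_*).$$
In particular, the data $h_1=0$ and $h_2(x)=(1-|x+x_*|)^+$ satisfy $h_1\le h_2$, whereas $V^{h_1}(0,x_*)=0>-\frac14=V^{h_2}(0,x_*)$.
\end{theorem}

Here is the idea. Along a certain circle the solution has a vertical tangent, so no test function touches it and its trace on the circle is left free. This resembles a junction at which no condition has been prescribed (compare \cite{IM}). The trace is carried outwards through infinitely many thin annuli, and it can cross them continuously only if it is affine in time. Hence the trace is determined by linear extrapolation from its past, and extrapolation is not monotone.

\subsection{Coordinates}

Let $n=2$ for now. We reverse time and write equations as $u_t=G$, with sub-solutions satisfying $u_t\le G$. Replacing $\omega(r)$ by $\min\{\omega(r),\sqrt r\}$, we may assume that $\omega(r)^2\le r$. Put
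$$y=Y(r)=\int_0^r\frac{ds}{\omega(|s|)},\qquad\rho=Y^{-1}.$$
Then $Y$ is a homeomorphism of $\R$, locally $C^{1,1}$ away from $0$. Also $\rho'=\omega(|\rho|)$, and
\begin{equation}\label{steep}
Y(r)/r\to+\infty\qquad(r\to0).
\end{equation}
Let $\TT=\R/\mathbb Z$, and let $|z|$ be the distance from $z\in\TT$ to $0$. We use the smooth coordinates $(r,z)$ on the punctured unit disc given by
$$x=\frac12\Big(1+\frac r{\rho(15)}\Big)(\cos2\pi z,\sin2\pi z),$$
and write $(p_1,p_2)$ for $(u_r,u_z)$. The points $x_*$ and $-x_*$ have coordinates $(0,0)$ and $(0,\frac12)$. For $r\ne0$ we may use $y$ in place of $r$, with $u_y=\omega(|r|)u_r$.

All Hamiltonians below vanish for $|y|\ge12$ and are extended by zero to the plane. Where they vanish, solutions do not depend on time. It is enough to check (H1) and \eqref{mod} in the coordinates $(r,z)$. Fix a smooth function $\zeta(r)\in[0,1]$, equal to $1$ for $|y|\le11$ and to $0$ for $|y|\ge12$.

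Finally, define
$$\Lambda(l,s)=\omega(l)\max\{-1,\min\{s/l,1\}\}\quad(l>0),\qquad\Lambda(0,s)=0.$$
This function is continuous, and the concavity of $\omega$ gives
\begin{equation}\label{Lam}
|\Lambda(l,s)-\Lambda(l,s')|\le2\omega(|s-s'|),\qquad|\partial_l\Lambda(l,s)|\le\omega(l)/l\quad\text{a.e.}
\end{equation}

\subsection{An annulus that transmits only affine functions}

Fix $j\ge1$ and let $\delta=2^{-j}$. We will choose a large integer $N\ge4$ and then a small $\e\in(0,\delta^2/40]$. Divide the block $\delta\le y\le2\delta$ into ten equal layers. In order of increasing $y$, their types are
\begin{equation}\label{order}
T_1,\ T_2,\ M^+,\ E^-,\ T_1,\ T_2,\ M^-,\ E^+,\ T_1,\ T_2.
\end{equation}
The equations in these layers are
\begin{equation}\label{layers}
u_t+u_y=\left\{\begin{aligned}
&-b(y,z)u_z&&\text{in }T_1,T_2,\\
&\pm\e\beta(y)\chi(z)\,|u_t+q(z)|&&\text{in }M^\pm,\\
&\pm N^{-1}\beta(y)\,|u_z|&&\text{in }E^\pm.
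\end{aligned}\right.
\end{equation}
Here $q(z)=\frac12(3+\cos2\pi Nz)$. The smooth function $\chi:\TT\to[0,1]$ vanishes at $0$ and equals $1$ on $[\frac14,\frac34]$. In each layer, $\beta$ is smooth, is supported in the interior, has integral $1$, and satisfies $0\le\beta\le20/\delta$.

To define $b$ in a layer with midpoint $y_*$, take a smooth function $k(y)\in[0,1]$ which is symmetric about $y_*$, vanishes exactly at $y_*$, and equals $1$ near the ends of the layer. Let $\sigma$ be a $1$-Lipschitz function of period $1/N$ with $\sigma(z)=z$ on $[-\frac1{4N},\frac1{4N}]$. In $T_1$ we set
$$\kappa(y)=Y\big(\tfrac1{4N}\big)k(y),\qquad l(y)=\rho(\kappa(y)),\qquad b(y,z)=\kappa'(y)\Lambda\big(l(y),\sigma(z)\big).$$
In $T_2$ we use $\sigma(z-\frac1{2N})$ instead of $\sigma(z)$. Since $l'=\omega(l)\kappa'$ and $\omega(l)^2\le l$, it follows from \eqref{Lam} that
\begin{equation}\label{b}
|b|\le|\kappa'|,\qquad|b_y|\le|\kappa''|+|\kappa'|^2,\qquad|b(y,z)-b(y,z')|\le2|\kappa'|\,\omega(|z-z'|).
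\end{equation}
The field $b$ is locally Lipschitz for $y\ne y_*$.

In $M^\pm$, write $\theta=\pm\e\beta\chi$, so that $|\theta|\le\frac12$. The map $\alpha\mapsto\alpha-\theta|\alpha|$ is increasing. Hence the equation in $M^\pm$ has the same sub- and super-solutions as
$$u_t+u_y=\frac{\theta^2(q-u_y)+\theta|q-u_y|}{1-\theta^2}.$$
Thus \eqref{layers} can be written as $u_t+u_y=F_j(y,z,u_y,u_z)$, where $F_j$ is supported in the interior of the block. Set
$$G_j(r,z,p)=F_j\big(Y(r),z,\omega(|r|)p_1,p_2\big).$$
As $N\to\infty$, we have $\|\kappa\|_{C^2}\to0$. In view of \eqref{b}, we can choose $N$ large and then $\e$ small so that the following hold: $G_j$ satisfies (H1) and \eqref{mod} with all constants at most $2^{-j}$, and the part of $F_j$ coming from $M^\pm,E^\pm$ is regular on $\R\times\TT$ with constant at most $2^{-j}$.

\begin{lemma}\label{filter}
{\rm(i)} Let $u$ solve \eqref{layers} on $[s_0,s_1]\times[\delta,2\delta]\times\TT$, where $s_1-s_0>3\delta$. Then, for $s_0+\delta/4\le t\le s_1-2\delta$, the function $u(t,\delta,z)$ is independent of $z$ and affine in $t$.

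{\rm(ii)} Let $q_0\in[1,2]$. There are continuous functions $e^\pm(y,z)$ on the block, vanishing in all layers $T_1,T_2$, with $-\e\le e^-\le0\le e^+\le\e$, such that $q_0(y-t)+e^-$ is a sub-solution and $q_0(y-t)+e^+$ is a super-solution of \eqref{layers}. This remains true if $b$ is replaced by $0$.
\end{lemma}

\begin{proof}
(i) Set $U(y,\tau,z)=u(\tau+y,y,z)$ for $\tau\in J=[s_0-\delta,s_1-2\delta]$. Then $U_y=u_t+u_y$ and $U_\tau=u_t$. So \eqref{layers} is an evolution equation in $y$, and we may speak of the input and output of each layer.

Consider a layer $T_1$. On either side of $y_*$, the function $U$ is constant along the trajectories of $dz/dy=b$. These have limits at $y_*$, and $b$ is odd about $y_*$. Reflecting a trajectory and using the continuity of $U$, we see that the output equals the input.

For an integer $i$ and $|s|\le1$, the curve $z=i/N+s\,l(y)$ is a trajectory. For fixed $i$, these curves all meet at $y=y_*$. Therefore the input is constant in $z$ on each interval $|z-i/N|\le\frac1{4N}$. The layer $T_2$ gives the same conclusion on these intervals shifted by $\frac1{2N}$. The two families of closed intervals cover $\TT$.Thus {\it the input of each pair $T_1,T_2$ is independent of $z$ and is transmitted unchanged}. In particular, $U(\delta,\tau,z)=f(\tau)$ for some $f$.

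In $M^+$ the speed of propagation in $\tau$ is at most $20\e/\delta$. By the Hopf--Lax formula and Lemma \ref{path}, if $\tau$ is at distance more than $2\e$ from the ends of $J$, the output of $M^+$ is
$$g(\tau,z)=\max_{|s|\le\e\chi(z)}\{f(\tau+s)+q(z)s\}.$$
The output of $E^-$ is then $\min_{|z'-z|\le1/N}g(\tau,z')$. At $z=0$ this equals $f(\tau)$, because $g\ge f$ and $\chi(0)=0$. The next pair $T_1,T_2$ forces it to equal $f(\tau)$ for all $z$. Taking $z=\frac12$, we obtain
$$\min_{q\in[1,2]}\ \max_{|s|\le\e}\{f(\tau+s)+qs\}=f(\tau).$$
So $f$ has a local supporting line from above at every such $\tau$.

It follows that $f$ is concave there. Otherwise, $f$ minus one of its chords would have a negative minimum. At the leftmost minimum point, the supporting line would force this difference to be locally constant, which is impossible.

The input of $M^-$ is again $f$. The same argument, with maxima and minima exchanged, shows that $f$ is convex at distance more than $4\e$ from the ends of $J$. Since $4\e<\delta/4$, this proves (i).

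(ii) In each layer, let $I(y)$ be the integral of $\beta$ from the beginning of the layer to $y$. Put $g_0(z)=\e\chi(z)|q(z)-q_0|$, and define
$$e^+=I(y)g_0(z)\ \text{ in }M^+,\qquad e^+=\min_{|z'-z|\le I(y)/N}g_0(z')\ \text{ in }E^-,\qquad e^+=0\ \text{ elsewhere}.$$
Every arc of length $2/N$ contains a zero of $g_0$. Hence $e^+$ is continuous, and it is independent of $y$ near each interface between layers.

By the Hopf--Lax formula, $q_0(y-t)+e^+$ is a solution in $M^+$ and $E^-$. It is also a solution near the interfaces. In the other layers it equals $q_0(y-t)$, which is a super-solution in $M^-$ and a solution in the rest. The function $e^-$ is the negative of the same construction carried out in $M^-$ and $E^+$.
\end{proof}

\subsection{Extrapolation at a circle}

With $r^-=\max\{-r,0\}$, define
$$G_*(r,z,p)=\zeta(r)\Big[-\omega(|r|)p_1+2\big(\omega(r^-)p_1-2\big)^+\Big]+\sum_{j\ge1}G_j(r,z,p).$$
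This Hamiltonian satisfies (H1) and \eqref{mod}. Away from $r=0$, the equation $u_t=G_*$ reads
\begin{equation}\label{sides}
u_t=\zeta\,\big(|u_y-2|-2\big)\quad(y<0),\qquad u_t=-\zeta u_y+\sum_jF_j\quad(y>0).
\end{equation}

\begin{lemma}\label{junction}
{\rm(i)} Two solutions of $u_t=G_*$ on $[s_0,s_1]\times\R^2$ which agree at $t=s_0$ are identical.

{\rm(ii)} Let $u_0\in C(\R^2)$ satisfy, for some $c\in\R$ and $m\in[0,1]$,
\begin{equation}\label{tent}
u_0=c+2y-m|y|\qquad\text{for }|y|\le4.
\end{equation}
Then there is a solution on $[0,1]\times\R^2$ with initial value $u_0$, and it equals $c-(2-m)t$ on $\{r=0\}$. Two such solutions differ on the unit disc by at most
$$\max\Big\{\max_{|x|\le1}|u_0-u_0'|,\ |c-c'|+2|m-m'|\Big\}.$$
\end{lemma}

\begin{proof}
(i) Let $u_1,u_2$ be the two solutions. For $0\le y\le1$, let
$$D(y,t)=\max\big\{|u_1-u_2|(t',y,z):\ s_0\le t'\le t,\ z\in\TT\big\},$$
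with $D=0$ for $t\le s_0$. This function is continuous.

Between consecutive circles $y=y_*$, equation \eqref{layers} is regular. Along the paths of Lemma \ref{path}, $y$ decreases at unit speed and $t$ decreases at speed at least $\frac12$. Therefore, in each such strip,
\begin{equation}\label{D}
D(y_2,t)\le D\big(y_1,t-\tfrac12(y_2-y_1)\big),\qquad y_1<y_2.
\end{equation}
The circles accumulate only at $y=0$. By continuity and iteration, \eqref{D} holds for all $0\le y_1<y_2\le1$.

Let $\delta=2^{-j}$ be small. Taking $y_1=0$, we see that $u_1=u_2$ on $\{y=\delta\}$ for $t\le s_0+\delta/2$. On this circle, both are affine in $t\in[s_0+\delta/4,s_1-2\delta]$, by Lemma \ref{filter} (i). Hence $D(\delta,s_1-2\delta)=0$. Letting $j\to\infty$ gives $D(0,s_1)=0$, and \eqref{D} gives $u_1=u_2$ on the annulus $0\le y\le1$.

Outside this annulus $G_*$ is regular. The paths of Lemma \ref{path} end either at $t=s_0$ or on the annulus, so $u_1=u_2$ everywhere.

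(ii) Put $q_0=2-m\in[1,2]$. We solve two regular Cauchy problems for $(y,z)\in\R\times\TT$.

For the first, take the second equation in \eqref{sides}, delete all the terms $b\,u_z$, and extend it to $y\le0$ as $u_t=-u_y$. Use the datum $u_0$ for $y\ge0$ and $c+q_0y$ for $y\le0$. Call the solution $u^+$.

Combine the functions $e^\pm$ of all blocks, and extend them by zero. They are $O(y^2)$, so the barriers of Lemma \ref{filter} (ii) are differentiable at $y=0$ and satisfy the equation there. The speed in $y$ is at most $2$. Lemma \ref{path} therefore gives
\begin{equation}\label{squeeze}
e^-\le u^+-c-q_0(y-t)\le e^+,\qquad y\le2,\quad0\le t\le1.
\end{equation}
In the layers $T_1,T_2$, then, $u^+$ is affine and independent of $z$. So $u^+$ also solves the full equation \eqref{sides} for $y>0$.

For the second problem, extend the first equation in \eqref{sides} to $y\ge0$ with $\zeta=1$. Use the datum $u_0$ for $y\le0$ and $c+(2+m)y$ for $y\ge0$. By finite speed, the solution satisfies
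\begin{equation}\label{left}
u^-=c+(2+m)y-q_0t,\qquad y\ge-3,\quad0\le t\le1.
\end{equation}

Let $u=u^\pm$ for $\pm y\ge0$. Then $u$ is continuous, has the stated trace, and is a solution for $r\ne0$. By \eqref{steep}, \eqref{squeeze} and \eqref{left},
$$\lim_{r\to0}\frac{u(t,r,z)-u(t,0,z)}r=+\infty.$$
So no function which is $C^1$ in $(t,r,z)$ touches $u$ from above or below at a point of $\{r=0\}$. Thus $u$ is a solution in the whole plane. The last assertion follows from Lemma \ref{path} for the two auxiliary problems, since the extended data matter only for $|y|\le2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

It remains to turn an arbitrary $h$ into a function of the form \eqref{tent}. We run eight equations $u_t=G$ one after another. Each runs for unit time unless we say otherwise, and each satisfies (H1) and \eqref{mod}.

\smallskip

{\it Stage 1.} Let $G=-\zeta\Lambda(\rho(t),r)p_1$ for $0\le t\le11$. The field is bounded, and is locally Lipschitz for $t>0$. Backward trajectories therefore converge uniformly as $t\downarrow0$. Transport along them gives the only continuous solution, on any subinterval. For $|s|\le1$, the curve $r=s\rho(t)$ is a trajectory. So the result on $|y|\le11$ is the function $h_0(z)$, the restriction of $h$ to $\{r=0\}$.

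The next five stages are regular and do not involve $p_1$. We describe their effect on $-10\le y\le-2$.

\smallskip

{\it Stage 2.} Let $G=\zeta(|p_2|-4)^+$. The result is the least $4$-Lipschitz majorant
$$g(z)=\max_{z'\in\TT}\{h_0(z')-4|z-z'|\}.$$
Put $A_0=g(0)$ and $A_1=g(\frac12)$. Then $|A_0-A_1|\le2$.

\smallskip

{\it Stages 3 and 4.} Let $G=-8\zeta\operatorname{dist}(z,\{0,\frac12\})$, and then repeat Stage 2. The result is
$$\max\{A_0-4|z|,\ A_1-2+4|z|\}.$$
Indeed, this is the least $4$-Lipschitz function with values $A_0,A_1$ at $0,\frac12$, and it lies above $g-8\operatorname{dist}(\cdot,\{0,\frac12\})$.

\smallskip

{\it Stages 5 and 6.} Write $\eta=y+6$. Choose Lipschitz functions $\nu(r),\phi(r)$, supported in $-11<y<-1$, such that
$$\nu=4-2|\eta|,\qquad\phi=\tfrac52+2\eta-\tfrac12|\eta|,\qquad\text{for }|\eta|\le4.$$
Let $G=\nu(r)(|z|-\frac14)+\phi(r)$, and then let $G=-\zeta|p_2|$. The first stage adds $G$, and the second takes the minimum over $z$. Since $|\nu|\le4$, this minimum is attained at $|z|=\frac14+\frac18(A_0-A_1)\in[0,\frac12]$. Its value is
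$$\frac{A_0+A_1}2-1+\nu\,\frac{A_0-A_1}8+\phi=c+2\eta-m|\eta|,$$
where
\begin{equation}\label{cm}
c=A_0+\frac32,\qquad m=\frac12+\frac{A_0-A_1}4\in[0,1].
\end{equation}

{\it Stage 7.} Let $G=-\zeta\omega(|r|)p_1$ for a time interval of length $6$. The Lipschitz flow $\dot y=\zeta$ gives $C^1$ trajectories $r=\rho(y)$ of this field, so transport by that flow is a solution. Any solution is constant along these trajectories while $r\ne0$, and each trajectory meets $r=0$ at most once. By continuity, uniqueness holds on every subinterval. The result satisfies \eqref{tent}, with $c,m$ given by \eqref{cm}.

\smallskip

{\it Stage 8.} Let $G=G_*$. By Lemma \ref{junction}, a solution exists and uniqueness holds on every subinterval. The final value on $\{r=0\}$ is
\begin{equation}\label{final}
c-2+m=\tfrac54A_0-\tfrac14A_1.
\end{equation}

Now place the stages on eight consecutive subintervals of $[0,T]$, using smooth increasing changes of time whose derivatives vanish exactly at the end points. The resulting Hamiltonian $G$ is continuous. Let $H(t,x,p)=G(T-t,x,p)$. Assertions (i) and (ii) follow stage by stage.

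Stages 1--7 do not increase the uniform distance between solutions on the unit disc, and outside that disc $V^h=h$. By \eqref{cm}, we have $|c-c'|+2|m-m'|\le2\max_{|x|\le1}|h-h'|$. Lemma \ref{junction} (ii) now gives (iii), and also its version with both suprema restricted to the unit disc.

The circle $\{r=0\}$ has length $\pi$. If $h$ is $1$-Lipschitz, then $h_0$ is $\pi$-Lipschitz, so $A_0=h(x_*)$ and $A_1=h(-x_*)$. Thus (iv) follows from \eqref{final}.

For $n>2$, let $H$ be independent of the extra variables $x''$ and of the corresponding derivatives. Solve the problem separately for each $x''$. The resulting function is jointly continuous by the estimate on the unit disc, so it is a solution. Conversely, each slice $x''=x_0''$ of a solution is a solution in the plane. This is seen by adding $\pm|x''-x_0''|^2/\e$ to a test function at a strict extremum and letting $\e\to0$. Hence (i)--(iv) carry over. \qed

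\subsection{Consequences and sharpness}

\begin{corollary}\label{cor}
Let $n\ge2$ and let $\omega$ be as in Theorem \ref{main}.

{\rm(i)} For the Hamiltonian of that theorem, every order preserving real functional of $h$ differs from $V^h(0,x_*)$ by at least $\frac18$ for $h=h_1$ or for $h=h_2$.

{\rm(ii)} For each cost $\ell$, there is $H$ satisfying {\rm(H1)} and \eqref{mod} such that \eqref{QVI} has exactly one bounded solution for every continuous $h$ with $\osc h\le\ell_0/2$, and these solutions are not ordered by their data. So comparison fails for both notions of super-solution.
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{main} (iv). For (ii), use $\lambda H(t,x,p/\lambda)$ with $\lambda>0$ small. Its solutions are $\lambda V^{h/\lambda}$, and $L_0$ is replaced by $\lambda L_0$. Apply Lemma \ref{bounds}, and consider the data $\lambda h_1,\lambda h_2$.
\end{proof}

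Vanishing viscosity approximations, monotone schemes \cite{BS}, and values of games with terminal payoff $h$ are all order preserving. By (i), none of them recovers the unique viscosity solution for both data, even as a pointwise limit along a subsequence.

\begin{remark}
Take $n=2$ and $\omega(r)=\sqrt r$. For $h=h_1,h_2$, the solution is Lipschitz in $(t,r,z)$ during Stages 1--6. In Stage 1 this holds because $\partial_r(\zeta\Lambda)$ is bounded below. During Stages 7--8 it is Lipschitz in $(t,y,z)$. So $V^{h_1},V^{h_2}$ are bounded, Lipschitz in $t$ and $\frac12$-H\"older in $x$. They solve \eqref{QVI} with $\ell=\ell_0+|\xi|$ when $\ell_0$ is large. Hypothesis (H1) of \cite{ZFY} asks only for local uniform continuity of $H$ in $(t,x)$ at bounded $p$, and our $H$ satisfies it. Hence \cite[Theorem 3.1]{ZFY}, in the form stated in that preprint, needs an additional structure condition on $H$.
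\end{remark}

The next result shows that the condition on $\omega$ in Theorem \ref{main} is sharp, and that $H$ cannot be homogeneous in $p$. Part (i) is the classical Osgood argument. Part (ii) adapts the argument for the monotonicity of quasi-states in Aarnes' theory \cite{Aa}. Let $\cX$ denote the bounded uniformly continuous functions, on $\R^n$ or on $[0,T]\times\R^n$.

\begin{proposition}
Let {\rm(H1)} hold.

{\rm(i)} Suppose \eqref{mod} holds with $\int_0^1dr/\omega(r)=\infty$. If $u$ is a bounded sub-solution and $v$ a bounded super-solution of the HJ equation, with $u\le v$ at $t=T$, then $u\le v$.

{\rm(ii)} Suppose $H(t,x,\lambda p)=\lambda H(t,x,p)$ for $\lambda\ge0$. If \eqref{HJ} has exactly one solution in $\cX$ for each $h\in\cX$, then the solution map is order preserving.
\end{proposition}

\begin{proof}
(i) Absorb $C$ into $\omega$. Let $d'=\omega(2d)$ with $d(0)>0$. Then $d(T)\to0$ as $d(0)\to0$. Let $\gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $\|u\|+\|v\|$ on $[2,\infty)$. If $u>v$ somewhere, then for some $\e>0$ the maximum of
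$$u(t,x)-v(t,x')-\gamma\big(|x-x'|/d(t)\big)-\e\langle x\rangle-\e(L+1)(T-t)$$
exceeds a positive constant independent of $d(0)$. At a maximum point, $|x-x'|\le2d$ and $x$ is bounded independently of $d(0)$. Hence $t<T$ when $d(0)$ is small. Let $p$ be the $x$-gradient of the $\gamma$ term. After the usual doubling of the time variable, the viscosity inequalities give
$$0\le-|p|d'-\e(L+1)+L\e+\omega(2d)(1+|p|)=\omega(2d)-\e.$$
This is false for small $d(0)$.

(ii) If $V$ is a solution, so is $\vartheta(V)$ for every nondecreasing Lipschitz $\vartheta$. This follows from homogeneity when $\vartheta$ is smooth with $\vartheta'>0$, and from stability in general.

Suppose that solutions $V_1,V_2$ have data $g_1\le g_2$, but $V_2(P)<c<V_1(P)$ at some point $P$. Choose nondecreasing Lipschitz functions $\vartheta_i:\R\to[0,1]$ with
$$\vartheta_1(c)=\vartheta_2(V_2(P))=0,\qquad\vartheta_2(c)=\vartheta_1(V_1(P))=1.$$
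Then $h=\vartheta_1(g_1)+\vartheta_2(g_2)$ satisfies $\min\{h,1\}=\vartheta_2(g_2)$ and $(h-1)^+=\vartheta_1(g_1)$. By uniqueness, its solution $V$ satisfies $\min\{V,1\}=\vartheta_2(V_2)$ and $(V-1)^+=\vartheta_1(V_1)$. This gives both $V(P)=0$ and $V(P)=2$.
\end{proof}

\section{An Equivalence Theorem for QVIs}

Corollary \ref{cor} (ii) concerns a single cost. We now let the cost vary over (H2). No structure condition in $x$ is imposed on $H$.

\begin{theorem}\label{equiv}
Let {\rm(H1)} hold and $K\ne\{0\}$. Assume that \eqref{HJ} has a solution in $\cX$ for every $h\in\cX$. The following statements about functions in $\cX$ are equivalent.

{\rm(i)} For every cost and every $h$, problem \eqref{QVI} has at most one solution.

{\rm(ii)} For every cost, two solutions of the QVI which are ordered at $t=T$ are ordered in the same way everywhere.

{\rm(iii)} For every cost, if $u$ is a sub-solution and $v$ a solution of the QVI with $u\le v$ at $t=T$, then $u\le v$.

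\noindent Assume in addition that \eqref{QVI} has a solution in $\cX$ for every cost and every $h\in\cX$ with $h\le\BN[h](T,\cdot)$. Then {\rm(i)--(iii)} are also equivalent to each of the following.

{\rm(iv)} Statement {\rm(iii)} holds for all modified super-solutions $v$.

{\rm(v)} Statement {\rm(iii)} holds for all super-solutions $v$.
\end{theorem}

\begin{proof}
Clearly (v)$\Rightarrow$(iv)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i). Assume (i). In Steps 1--3, sub- and super-solutions refer to the HJ equation unless the QVI is named. Consider two properties.

\smallskip

(P) If $u,v\in\cX$, $u$ is a sub-solution, $v$ is a super-solution in $\{v<u\}$, and $u\le v$ at $t=T$, then $u\le v$.

(P$_0$) The same holds under the additional assumption that $v$ is a sub-solution everywhere.

\smallskip

Call $\psi\in\cX\cap C^1$ a {\it cutoff} if $\psi\ge0$ and $\psi_t+L|\psi_x|\le0$. By (H1), subtracting a cutoff preserves sub-solutions, and adding one preserves super-solutions. Let $R,\lambda>0$. A nondecreasing function of $|x|-Lt$ gives a cutoff equal to $0$ for $|x|\le R$ and to $\lambda$ for $|x|\ge R+LT+1$. A nonincreasing function of $|x|+Lt$ gives one with these two values exchanged.

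\smallskip

{\it Step 1. Normalizing a counterexample.} Suppose $(u,v)$ violates (P$_0$) or (P). Take a cutoff $\psi$ which vanishes at a point where $u>v$ and exceeds $\|u-v\|$ for $|x|\ge R_0$. Put
$$(a,b)=\big(v,\max\{v,u-\psi\}\big)\ \text{ for (P$_0$)},\qquad(a,b)=\big(\min\{u,v+\psi\},u\big)\ \text{ for (P)}.$$
Then $a\le b$ and $a\not\equiv b$, while $a=b$ at $t=T$ and for $|x|\ge R_0$. Moreover, $b$ is a sub-solution and $a$ is a super-solution in $\{a<b\}$.

Let $M=\|a\|+\|b\|+LT+1$ and $R=R_0+LT+2$. Choose a solution $Z\in\cX$ of the HJ equation whose terminal datum takes values in $[0,10M]$, equals $10M$ on $B_{R+LT}$, and vanishes outside $B_{R+LT+1}$. By \eqref{loc}, $-LT\le Z\le10M+LT$, and
$$Z\ge10M-LT\quad(|x|\le R),\qquad|Z|\le LT\quad(|x|\ge R+2LT+1).$$
Let $\psi_1$ be a cutoff equal to $0$ for $|x|\le R_0$ and to $2M$ for $|x|\ge R-1$. For $|x|\le R$, define
$$w_1=\max\{a+11M-\psi_1,Z\},\qquad w_2=\max\{b+11M-\psi_1,Z\},$$
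and let $w_1=w_2=Z$ for $|x|>R$. In both maxima, the first entry is larger for $|x|\le R_0$, and the second for $R-1\le|x|\le R$.

Thus $w_1,w_2\in\cX$, $Z\le w_1\le w_2\le12M$, and $\{w_1<w_2\}=\{a<b\}$. The function $w_2$ is a sub-solution, and $w_1$ is a super-solution in $\{w_1<w_2\}$. In the case of (P$_0$), $w_1$ is a sub-solution as well.

Fix $\xi_0\in K$ with $|\xi_0|=2R+2LT+4$. For $|x|\le R$,
\begin{equation}\label{drop}
8M\le w_i(t,x)-Z(t,x+\xi_0)\le13M,\qquad w_i(t,x+\xi_0)=Z(t,x+\xi_0).
\end{equation}

{\it Step 2. Property {\rm(P$_0$)} holds.} Otherwise, take $w_1,w_2$ from Step 1 and let
$$\ell(t,x,\xi)=\max\Big\{w_1(t,x)-w_1(t,x+\xi),\ w_2(t,x)-w_2(t,x+\xi),\ \frac{1+|\xi|}{1+|\xi_0|}\Big\}.$$
Each entry satisfies the triangle inequality in (H2), and it follows that $\ell$ is a cost. Clearly $w_i\le\BN[w_i]$. Taking $\xi=\xi_0$ and using \eqref{drop}, we get $\BN[w_i]\le w_2$ for $|x|\le R$.

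Hence, at a point where $w_i<\BN[w_i]$, either $|x|>R$, or $i=1$ and $w_1<w_2$. In both cases $w_i$ is a super-solution near that point. So $w_1,w_2$ are distinct solutions of \eqref{QVI} with the same data, contrary to (i).

\smallskip

{\it Step 3. Under the additional assumption, {\rm(P)} holds.} Otherwise, take $w_1,w_2$ from Step 1. Let $D=8M$, and put $\ell=\max\{\ell_1,|\xi|/|\xi_0|\}$, where
$$\ell_1=\min\Big\{2D,\ \max\{D,w_1(t,x)-Z(t,x+\xi)\}+D|\xi-\xi_0|+D(|x|-R)^+\Big\}.$$
Since $D\le\ell_1\le2D$, the triangle inequality holds, and $\ell$ is a cost. Whenever $\ell(t,x,\xi)<2D$, we have
\begin{equation}\label{active}
|x|<R+1,\qquad|x+\xi|>R+LT+2,\qquad\ell(t,x,\xi)\ge w_1(t,x)-Z(t,x+\xi).
\end{equation}
By \eqref{drop}, the last relation is an equality for $|x|\le R$ and $\xi=\xi_0$.

Let $h=w_1(T,\cdot)$. From $\osc h<2D$ and \eqref{active}, we get $h\le\BN[h](T,\cdot)$. Let $W\in\cX$ be a solution of \eqref{QVI}. By Lemma \ref{bounds}, both $W$ and $Z$ take values in $[-2M,13M]$, an interval shorter than $2D$. So at any point where $W=\BN[W]$, a minimizing impulse satisfies \eqref{active}. In particular, $W$ solves the HJ equation for $|x|>R+1$.

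Let $\psi_2$ be a cutoff equal to $2D$ for $|x|\le R+1$ and to $0$ for $|x|\ge R+LT+2$. Applying (P$_0$) to $(Z-\psi_2,W)$ and to $(W-\psi_2,Z)$, we find that $W=Z$ for $|x|\ge R+LT+2$. Consequently,
\begin{equation}\label{obst}
W\le w_1\ \text{ for }|x|\le R,\qquad W\ge w_1\ \text{ on }\{W=\BN[W]\}.
\end{equation}

We claim that $W$ is a super-solution in $\{W<w_2\}$. Only the points where $W=\BN[W]$ need checking. At such a point, \eqref{obst} gives $w_1<w_2$, so $|x|<R_0$. Then $W=w_1$ at the point and $W\le w_1$ nearby. A test function touching $W$ from below there also touches $w_1$ from below, and the claim follows.

Now (P$_0$), applied to $(w_2,W)$, gives $w_2\le W$. Together with \eqref{obst}, this contradicts $w_1\not\equiv w_2$.

\smallskip

{\it Step 4. {\rm(P$_0$)} implies {\rm(iii)}, and {\rm(P)} implies {\rm(v)}.} Let $u,v$ be as in (iii) or (v), and suppose $(u-v)(t_0,x_0)\ge\eta>0$. Put
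$$S=\{v\ge\BN[v]\}\cup\{t=T\},\qquad\Gamma=\{(t,x):t_0\le t\le T,\ |x-x_0|\le L(t-t_0)\}.$$
We claim that $u-v\ge\eta$ somewhere on the compact set $S\cap\Gamma$.

If not, there are $\eta'\in(0,\eta)$ and $\e>0$ such that $u-v<\eta'$ on $S\cap\{|x-x_0|\le L(t-t_0)+2\e\}$. Take the cutoff
$$\psi=\gamma\Big(\sqrt{|x-x_0|^2+\e^2}-L(t-t_0)\Big),$$
where $\gamma$ is smooth and nondecreasing, equal to $0$ on $(-\infty,\e]$ and to $\|u-v\|$ on $[2\e,\infty)$. Then $u-\eta'-\psi\le v$ on $S$, and outside $S$ the function $v$ is a super-solution of the HJ equation. By (P$_0$) or (P), respectively, the inequality holds everywhere. It is false at $(t_0,x_0)$, which proves the claim.

Let $(t_1,x_0')$ be the point given by the claim. Since $u\le v$ at $t=T$, we have $v\ge\BN[v]$ at this point. Let $\xi$ be a minimizing impulse there, and put $x_1=x_0'+\xi$. Using $u\le\BN[u]$, we obtain
$$(u-v)(t_1,x_1)\ge\eta,\qquad v(t_1,x_1)\le v(t_1,x_0')-\ell_0.$$
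Iterating, we get times $t_0\le t_1\le\dots<T$ and points with $|x_k'-x_k|\le L(t_{k+1}-t_k)\to0$. By uniform continuity, $v(t_{k+1},x_{k+1})\le v(t_k,x_k)-\ell_0/2$ for all large $k$. This contradicts the boundedness of $v$.
\end{proof}

\section{Concluding Remarks}

For continuous solutions of a terminal value problem, comparison is strictly stronger than existence, uniqueness and Lipschitz dependence on the terminal datum taken together. Impulses detect the difference. For the planar Hamiltonian of Theorem \ref{main} and any cone $K\ne\{0\}$, Theorem \ref{equiv} and Lemma \ref{bounds} show that some cost produces a QVI with two solutions.

Three cases are not decided here: dimension $n=1$; non-homogeneous Hamiltonians that are convex or concave in $p$; and HJ equations that are solvable for arbitrary continuous data prescribed at {\it every} time. The equation of Theorem \ref{main} has uniqueness on every subinterval, but inside its last stage arbitrary data need not admit a continuous solution.

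\end{document}
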